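# Nonlinear Public Goods Game with Environmental Feedback in Finite Populations: An Exact Cooperation Level, a Sharp Threshold and Three Speed Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether environmental feedback can maintain cooperation when a lone cooperator loses is a basic question in eco-evolutionary game theory. For the public goods game that mixes synergy and discounting, the replicator equation gives a negative answer: if the multiplication factor $r$ is below the group size $N$, full defection is the only stable equilibrium. We prove that finite populations behave differently. Players try strategies obtained by mutation or by imitation of the whole population, and accept them according to their own payoff gain. For every population size, group structure and feedback speed, we determine the long-run cooperation level exactly. For large populations with a small positive mutation rate, the sharp threshold on every structure is $r_c=N^2\delta_s/((1+\delta_s)^N-1)$, where $\delta_s$ is the synergy coefficient. This threshold is exponentially small in $N$. For $r_c<r<N$, the cooperation level is exactly $1/(1+\theta)$, where $\theta$ is the sensitivity of the environment. For $r<r_c$, it is small under every feedback law. On lattices with a fixed mutation rate and strong enough selection, the level $1/(1+\theta)$ is approached in a time independent of the population size. In large well-mixed populations with a mutation rate inversely proportional to their size, the time scale is exponential in that size. There, two explicit, exponentially small feedback speeds separate random bursts of full cooperation, periodic oscillation, and self-tuning to the point of equal risk dominance.

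## 1. Introduction

The returns to collective action are rarely proportional to the number of contributors. Hauert et al. [1] described this by a public goods game (PGG) in which each further contribution is worth more than the last (synergy) or less (discounting). Zhu et al. [2] let the two regimes occur at random with a fixed probability.

Payoffs also respond to behavior. In the feedback-evolving games of Weitz et al. [3] and their successors [4,5], the population changes an environmental variable, which in turn changes the game. Jiang et al. [6] joined the two ideas by letting the probability of discounting rise with cooperation and fall with defection. They found full cooperation, coexistence and limit cycles, all for $r>N$. In that range a lone cooperator already profits from contributing. For $r<N$, their only stable equilibrium is full defection, however strong the synergy. The feedback speed enters none of their phase boundaries.

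These conclusions concern an infinite well-mixed population, a limitation noted in [6]. For fixed games, the long-run behavior of finite populations is well understood. Noise selects risk-dominant states [7,8], and local interaction can make this selection fast [9,10]. In a fixed nonlinear PGG, the comparison between full cooperation and full defection depends only on the return at full cooperation [11,12]. Stochastic fluctuations in feedback-evolving games have been studied in [13]. Fixation has been studied when the environment is an instantaneous function of the population (see [14] and the work discussed there).

The static theory does not settle the problem with feedback. When $r<N$, a cooperative population drives its environment into discounting, where defection is strictly dominant. A defecting population remains locally stable in every environment. One might therefore expect rare and brief episodes of cooperation, with a negligible time average. We show that this is false. The main results, for the update rule defined in Sec. 2, are as follows.

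- We obtain an exact formula for the long-run cooperation level of every finite population. It does not depend on the feedback speed.
- For large populations with a small mutation rate, we prove that the threshold for cooperation is $r_c<N$ on every group structure, and that no feedback law has a lower one. For $r_c<r<N$ the level is exactly $1/(1+\theta)$. On lattices with a fixed mutation rate and strong enough selection, the time average converges to this level at rate $1/t$, uniformly in the population size.
- For large well-mixed populations with $r_c<r<N$ and a mutation rate inversely proportional to their size, we identify the limiting dynamics. There are three regimes of feedback speed, and none of them occurs in the replicator equation.

Several ideas come from earlier work. The number $r_c$ is the large-population threshold of the *fixed* synergistic game [11,12]. What is new is that it also governs the closed loop. Exact regulation of a mean by integral feedback is familiar in control theory, including for noisy biochemical networks [15]. Oscillations and equilibria created by small noise in slow–fast diffusions were found by Freidlin [16] and by Muratov, Vanden-Eijnden and E [17], and our two slower regimes rest on their mechanism. The lattice result uses the cohesive-block idea of [9,10].

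Sec. 2 defines the model, Sec. 3 states the results, and Sec. 4 discusses them. The proofs are in Appendices A–D.

## 2. Model

Groups have $N\ge2$ members, and cooperation costs $1$. If $j$ members cooperate, each member receives

$$
b_s(j)=\frac rN\,\frac{(1+\delta_s)^j-1}{\delta_s}\qquad\text{or}\qquad b_d(j)=\frac rN\,\frac{1-(1-\delta_d)^j}{\delta_d}
$$

in the synergistic or the discounting game, respectively. Here $r,\delta_s>0$ and $0<\delta_d<1$. Discounting has probability $p$, so the expected benefit is $b_p=(1-p)b_s+pb_d$. With $x$ the fraction of cooperators and $\epsilon,\theta>0$, the model of [6] is

$$
\dot x=x(1-x)h(x,p),\qquad \dot p=\epsilon p(1-p)[\theta x-(1-x)], \tag{1}
$$

where

$$
h(x,p)=\frac rN\Big[(1-p)(1+\delta_sx)^{N-1}+p(1-\delta_dx)^{N-1}\Big]-1 .
$$

We keep these payoffs and the equation for $p$, and take $M\ge N$ players. Each set $e$ of $N$ players forms a group with weight $w_e\ge0$, and a player's payoff is the weighted sum over its groups. We assume

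$$
d_i:=\sum_{e\ni i}w_e\ge1\qquad\text{for every player } i .
$$

This includes every $N$-uniform hypergraph without isolated players. The *well-mixed* population has $w_e=1/\binom{M-1}{N-1}$ for all $e$.

Let $S$ be the set of cooperators and $x=|S|/M$. The gain of player $i$ from cooperating instead of defecting is

$$
g_i(S,p)=\sum_{e\ni i}w_e\big[b_p(j_e+1)-b_p(j_e)-1\big],\qquad j_e=|(e\cap S)\setminus\{i\}| .
$$

A player considers the other strategy either by mutation, at rate $\mu>0$, or after seeing it used by a random member of the population. Acceptance depends on the player's own gain. The switching rates are

$$
\mathrm D\to\mathrm C:\ (\mu+x)\,f(g_i),\qquad \mathrm C\to\mathrm D:\ (\mu+1-x)\,f(-g_i). \tag{2}
$$

The function $f$ is positive, nondecreasing and $C^1$, and it satisfies $f(z)=e^{\beta z}f(-z)$ for a selection strength $\beta>0$. Imitative rules of this kind are studied in [18].

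One choice of $f$ is the Fermi function $1/(1+e^{-\beta z})$. Another is $z/(1-e^{-\beta z})$, for which $f(z)-f(-z)=z$. With the latter choice, the drift of $x$ in the well-mixed population is $x(1-x)h(x,p)+O(\mu+1/M)$, so (1) is exactly the mean-field equation of the process.

We assume $0<p(0)<1$ and use the log-odds $v=\log(p/(1-p))$. The feedback equation becomes

$$
\dot v=\kappa\,(x-x^*),\qquad \kappa=\epsilon(1+\theta),\qquad x^*=\frac1{1+\theta}. \tag{3}
$$

Our main object is the time average $\bar x(t)=t^{-1}\int_0^tx(s)\,ds$. Table 1 collects the notation.

**Table 1.** Main parameters.

| Symbol | Meaning |
|---|---|
| $N$, $M$ | Group size and population size |
| $r$ | Multiplication factor |
| $\delta_s$, $\delta_d$ | Strengths of synergy and discounting |
| $p$, $v$ | Probability of discounting and its log-odds |
| $\epsilon$, $\theta$ | Speed and sensitivity of the feedback |
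| $\beta$, $\mu$ | Selection strength and mutation rate |
| $w_e$, $d_i$ | Weight of a group and total weight at a player |

## 3. Results

We first bound cooperation in the two pure environments. We then show that these two environments determine the long-run level under feedback. The last two subsections describe how that level is reached in locally structured and in well-mixed populations.

### 3.1. Stationary cooperation in a fixed environment

For fixed $p$, the rates (2) define an irreducible finite Markov chain. Let $m_s$ and $m_d$ be the stationary means of $x$ for $p=0$ and $p=1$. Define

$$
r_c=\frac{N^2\delta_s}{(1+\delta_s)^N-1}<N,\qquad \eta=\mu\log\Big(1+\frac1\mu\Big)+\frac{\log2}{M}. \tag{4}
$$

Then $b_s(N)/N=r/r_c$. The quantity $\eta$ tends to $0$ as $M\to\infty$ and $\mu\to0$, at any relative rate.

**Proposition 1.** *Let $a=\mu M$ and $(a)_k=a(a+1)\cdots(a+k-1)$. For fixed $p$, the stationary law is*

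$$
\pi_p(S)\propto (a)_{|S|}\,(a)_{M-|S|}\,e^{\beta\Phi_p(S)},\qquad \Phi_p(S)=\sum_ew_e\big[b_p(|e\cap S|)-|e\cap S|\big]. \tag{5}
$$

*On every group structure, $m_d\le m_s$ and*

$$
\begin{aligned}
1-m_s&\le\frac{\eta}{\beta(r/r_c-1)}&&\text{if } r>r_c,\\
m_s&\le\frac{\eta}{\beta(1-r/r_c)}&&\text{if } r<r_c,\\
m_d&\le\frac{\eta}{\beta(1-r/N)}&&\text{if } r<N .
\end{aligned}\tag{6}
$$

### 3.2. Long-run cooperation with environmental feedback

**Theorem 2 (exact cooperation level).** *For every finite population, all parameter values and every initial state, almost surely*

$$
\lim_{t\to\infty}\bar x(t)=
\begin{cases}
m_s,&x^*>m_s,\\
x^*,&m_d\le x^*\le m_s,\\
m_d,&x^*<m_d .
\end{cases}\tag{7}
$$

By (5), the right-hand side is explicit and does not involve $\epsilon$. Combining it with (6) gives the threshold. For $r_c<r<N$, put

$$
\Delta=\min\Big\{(1-x^*)\Big(\frac r{r_c}-1\Big),\ x^*\Big(1-\frac rN\Big)\Big\}>0 .
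$$

**Theorem 3 (sharp threshold).** *The following hold on every group structure and from every initial state.*

*(a) If $r_c<r<N$ and $\eta\le\beta\Delta$, then for every $\epsilon>0$,*

$$
\lim_{t\to\infty}\bar x(t)=\frac1{1+\theta}\qquad\text{almost surely.}
$$

*(b) If $r<r_c$, then under any rule that chooses $p(t)\in[0,1]$ from the past of the process,*

$$
\limsup_{t\to\infty}\bar x(t)\le\frac{\eta}{\beta(1-r/r_c)}\qquad\text{almost surely.}
$$

Thus, for any fixed $\beta>0$, the long-run level jumps from $0$ to $1/(1+\theta)$ at $r=r_c$ in the limit $M\to\infty$, $\mu\to0$. The deterministic threshold $N$ grows with the group size, whereas $r_c$ decays exponentially.

As an example, take $N=5$, $r=4$, $\delta_s=\delta_d=0.4$ and $\theta=2$. These values illustrate convergence to full defection in Fig. 4 of [6]. Here $r_c\approx2.28$ and $\Delta=1/15$. For $M=100$, $\mu=0.01$ and $\beta=1$, we have $\eta\approx0.053<\beta\Delta$. The long-run cooperation level is therefore exactly $1/3$, on every group structure and at every feedback speed.

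For $r\ge N$, formula (7) agrees with the deterministic theory. Take the well-mixed population with $\mu M$ fixed. Formula (D.1) below gives $m_s\to1$ and $m_d\to x_d$, where

$$
x_d=\min\big\{1,\ (1-(N/r)^{1/(N-1)})/\delta_d\big\}.
$$

The limit $\max\{x^*,x_d\}$ is the mean cooperation level of the attractors found in [6] for $r>N$.

### 3.3. Fast regulation in locally structured populations

Theorem 3 does not say how long one must wait. When groups are local, the time need not grow with the population size.

**Theorem 4 (a time scale independent of size).** *Let $r_c<r<N$ and $d_i\le d$ for all $i$. Suppose that the players can be partitioned into blocks of size at most $L$, so that the groups meeting more than one block have total weight at most $\alpha M$. Assume that*

$$
\eta':=\log\Big(2+\frac1\mu\Big)+\alpha\beta\,\frac{Nr}{r_c}<\beta\Delta . \tag{8}
$$

*Then there are $C,c>0$ such that, for all $t,z>0$,*

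$$
\mathbb P\big(|v(t)|>z\big)\le Ce^{-cz},\qquad \mathbb P\Big(|\bar x(t)-x^*|>\frac zt\Big)\le Ce^{-cz}.
$$

*The constants depend only on $N,r,\delta_s,\delta_d,\theta,\epsilon,f,\mu,d,L,\alpha$ and $p(0)$. In particular, they do not depend on $M$.*

On a periodic square lattice with the usual five-player groups, blocks of side about $n$ give $\alpha=O(1/n)$. Condition (8) then holds for large $n$ whenever $\beta>\Delta^{-1}\log(2+1/\mu)$. So, with a fixed mutation rate and strong enough selection, arbitrarily large lattices are regulated on a bounded time scale for each $r\in(r_c,N)$.

### 3.4. Influence of the feedback speed in well-mixed populations

Now let the population be well mixed, and let $r_c<r<N$. The function $h(\cdot,p)$ is convex and negative at $0$. For $x>0$, $h(x,p)$ is strictly decreasing in $p$. Also,

$$
\int_0^1h(x,p)\,dx=\frac{b_p(N)}N-1 .
$$

Hence $h(1,0)>0>h(1,1)$, and there is a unique $p^\dagger\in(0,1)$ with $h(1,p^\dagger)=0$. For $p<p^\dagger$, the function $h(\cdot,p)$ has a unique zero $\xi(p)\in(0,1)$, which increases to $1$ as $p\uparrow p^\dagger$.

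The barriers to leaving full defection and full cooperation are

$$
H_D(p)=\beta\int_0^1\max\{-h(x,p),0\}\,dx,\qquad H_C(p)=\beta\int_0^1\max\{h(x,p),0\}\,dx .
$$

On $[0,p^\dagger]$, $H_D$ increases strictly and $H_C$ decreases strictly to $0$. They are equal at

$$
p^*=\frac{b_s(N)-N}{b_s(N)-b_d(N)}\in(0,p^\dagger),
$$

where neither strategy risk-dominates the other. Put

$$
\gamma_1=H_D(0),\qquad \gamma_2=H_D(p^*)=H_C(p^*).
$$

Then $0<\gamma_1<\gamma_2<H_C(0)$.

In the next theorem, the paths of $x$ and $p$ converge in $L^1$ on bounded intervals. The paths of $v$ converge uniformly on bounded intervals.

**Theorem 5 (three regimes).** *Let the population be well mixed, with $r_c<r<N$ and $\mu=a/M$ for a fixed $a>0$. Start from $x(0)=0$ and a fixed $p(0)\in(0,p^\dagger)$. Let $M\to\infty$ with $\epsilon=\epsilon_M$ satisfying*

$$
-\frac1M\log\epsilon_M\to\gamma\in[0,\infty),
$$

*and keep the other parameters fixed.*

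*(i) **Random bursts.** Suppose $\gamma<\gamma_1$, which includes every fixed $\epsilon>0$. Let $T_M$ be the mean time from full defection to full cooperation in the fixed environment $p=0$. Then $T_M=e^{M(\gamma_1+o(1))}$, and $p(T_Ms)\to0$ in probability. The path $x(T_Ms)$ converges in distribution to the path that takes the values $0,1,0,1,\dots$ for the successive durations*

$$
E_1,\quad E_1/\theta,\quad E_2,\quad E_2/\theta,\quad\dots,
$$

*where the $E_n$ are independent exponential variables of mean $1$.*

*(ii) **Periodic oscillation.** Suppose $\gamma_1<\gamma<\gamma_2$. Define $p_-<p^*<p_+$ by $H_D(p_-)=H_C(p_+)=\gamma$, and let $v_\pm$ be their log-odds. Then $v(s/\epsilon)$ converges in probability to a sawtooth. It falls with slope $-1$ until it is at or below $v_-$, rises with slope $\theta$ to $v_+$, and repeats. The path $x(s/\epsilon)$ converges to $0$ on the falling parts and to $1$ on the rising parts. The period in the original time is asymptotic to*

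$$
\frac1\epsilon\Big(1+\frac1\theta\Big)(v_+-v_-).
$$

*(iii) **Self-tuning.** Suppose $\gamma>\gamma_2$, and let $v^*$ be the log-odds of $p^*$. Then $v(s/\epsilon)$ converges in probability to the path that moves to $v^*$, with slope $\theta$ from below or $-1$ from above, and stays there. On every later interval of $s$, the fractions of time that $x(s/\epsilon)$ spends near $1$ and near $0$ converge in probability to $x^*$ and $1-x^*$.*

Part (i) explains why the replicator equation misses the long-run behavior. During a period of defection, $v$ falls at a constant rate, so the environment records how long that period has lasted. When noise finally establishes cooperation, synergy persists until the whole deficit has been repaid. A longer wait is followed by a proportionally longer burst, so the rarity of the bursts does not reduce their share of time. The population spends a fraction $x^*$ of its time near $(x,p)=(1,0)$, which is an *unstable* equilibrium of (1).

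In the example of Sec. 3.2, $p^*\approx0.54$, $\gamma_1\approx0.015\beta$ and $\gamma_2\approx0.085\beta$.

## 4. Conclusion and Discussion

In the nonlinear PGG with environmental feedback, the limits of long time and large population do not commute. Taking the population to infinity first gives the threshold $r=N$ of [6]. Taking time to infinity first gives $r_c$. Under the rule (2), the latter threshold holds on every group structure, and no regulator choosing between the same two games can lower it.

The two feedback parameters have distinct roles. Under the conditions of Theorem 3(a), the sensitivity $\theta$ alone sets the amount of cooperation. In a large well-mixed population, the speed $\epsilon$ sets its pattern in time. Fast feedback keeps the environment almost purely synergistic and produces irregular bursts. Slower feedback produces a regular cycle. The slowest feedback finds the point of equal risk dominance without any knowledge of the payoffs.

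The results have limits. Role models are drawn from the whole population, so imitation restricted to neighbors is not covered. In well-mixed populations the time scales are exponential in $M$, although the exponents can be small. Regime (i) relies on the unbounded memory of the logistic equation, whereas regimes (ii) and (iii) and Theorem 4 keep $v$ of order one. The boundary cases $r=r_c$ and $\gamma\in\{\gamma_1,\gamma_2\}$ are not treated. A natural next problem is decentralized feedback, in which overlapping groups each have their own environment.

## Appendix A. The process in a fixed environment

**A comparison.** Consider two processes of cooperator sets. Suppose that, whenever the first set is contained in the second, the following hold:

- A player defecting in both switches at least as fast in the second.
- A player cooperating in both switches at least as fast in the first.

If both are driven by the same Poisson clocks and uniform marks, the inclusion is preserved.

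We have

$$
b_p(j+1)-b_p(j)=\frac rN\big[(1-p)(1+\delta_s)^j+p(1-\delta_d)^j\big].
$$

So $g_i(S,p)$ is nonincreasing in $p$, and $g_i(S,p)\le g_i(S,0)\le g_i(S',0)$ whenever $S\subseteq S'$. By (2), a process with any history-dependent $p(t)$ can therefore be coupled to the chain $S^0$ with $p=0$ and the same initial state, so that

$$
S(t)\subseteq S^0(t)\qquad\text{for all }t. \tag{A.1}
$$

**Proof of Proposition 1.** Taking $p\equiv1$ in (A.1) gives $m_d\le m_s$.

Let $\nu(S)=(a)_{|S|}(a)_{M-|S|}/(2a)_M$. This is the law of $M$ draws from a Pólya urn, so it sums to $1$. If $|S|=k$ and $i\notin S$, then $g_i=\Phi_p(S\cup\{i\})-\Phi_p(S)$. The rate of $S\to S\cup\{i\}$ divided by the rate of the reverse move is

$$
\frac{a+k}{a+M-k-1}\,e^{\beta g_i}=\frac{\nu(S\cup\{i\})\,e^{\beta\Phi_p(S\cup\{i\})}}{\nu(S)\,e^{\beta\Phi_p(S)}} .
$$

This is detailed balance, and it proves (5).

Write $\Omega$ for the set of all players. Then $\nu(\emptyset)=\nu(\Omega)$, and

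$$
-\log\nu(\Omega)=\log2+\sum_{k=1}^{M-1}\log\Big(1+\frac a{a+k}\Big)\le\log2+a\log\Big(1+\frac Ma\Big)=\eta M .
$$

Convexity of $b_s$ gives $b_s(j)-j\le j(r/r_c-1)$ for $0\le j\le N$, with equality at $j=0$ and $j=N$. If $r>r_c$, it follows that

$$
\Phi_0(\Omega)-\Phi_0(S)\ge\Big(\frac r{r_c}-1\Big)\sum_{i\notin S}d_i\ge\Big(\frac r{r_c}-1\Big)(M-|S|).
$$

Put $\lambda=\beta(r/r_c-1)$. Bounding the normalizing constant in (5) from below by its term at $\Omega$ gives

$$
\pi_0(S)\le\nu(S)\,e^{\eta M-\lambda(M-|S|)} .
$$

Hence $\mathbb E_{\pi_0}e^{\lambda M(1-x)}\le e^{\eta M}$, and Jensen's inequality gives $\lambda(1-m_s)\le\eta$.

If $r<r_c$, then $\Phi_0(S)\le-(1-r/r_c)|S|$. If $r<N$, then $b_d(j)\le jr/N$ gives $\Phi_1(S)\le-(1-r/N)|S|$. The same argument with $\emptyset$ in place of $\Omega$ proves the other two bounds in (6). ∎

## Appendix B. Long-run averages with environmental feedback

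**Proof of Theorem 2.** Constants in this proof may depend on the population. By (3),

$$
\bar x(t)-x^*=\frac{v(t)-v(0)}{\kappa t}. \tag{B.1}
$$

Let $Q_p$ be the generator of the chain with fixed $p$. Since $Q_0$ is irreducible, there is a function $\varphi$ with $Q_0\varphi=m_s-x$. The process

$$
R_t=\varphi(S(t))-\varphi(S(0))-\int_0^tQ_{p(s)}\varphi(S(s))\,ds
$$

is a martingale, and $|Q_p\varphi-Q_0\varphi|\le Cp$. The same construction at $p=1$ gives a martingale $R'$. For all $s\le t$,

$$
\Big|\int_s^t(x-m_s)-(R_t-R_s)\Big|\le C+C\int_s^tp, \tag{B.2}
$$

$$
\Big|\int_s^t(x-m_d)-(R'_t-R'_s)\Big|\le C+C\int_s^t(1-p). \tag{B.3}
$$

Jump sizes and rates are bounded, so both martingales have second moment at most $Ct$. Doob's inequality on dyadic time intervals shows that, for every $c>0$,

$$
\mathbb P\big(|R_t|+|R'_t|\le A+ct\ \text{ for all }t\big)\to1\qquad\text{as }A\to\infty, \tag{B.4}
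$$

uniformly in the initial state. In particular, $\sup_{s\le t}(|R_s|+|R_s'|)=o(t)$ almost surely.

*(1) The case $m_d\le x^*\le m_s$.* Fix $\ell>|v(0)|$. If $v(t)<-\ell$, let $s$ be the last time before $t$ at which $v=-\ell$. On $[s,t]$ we have $p\le e^{-\ell}$. Since $m_s\ge x^*$, (B.2) gives

$$
v(t)\ge-\ell-\kappa Ce^{-\ell}t-o(t).
$$

As $\ell$ is arbitrary, $\liminf v(t)/t\ge0$. In the same way, (B.3) and $m_d\le x^*$ give $\limsup v(t)/t\le0$. By (B.1), $\bar x(t)\to x^*$.

*(2) The case $x^*>m_s$.* By (A.1) and the ergodic theorem, $\limsup\bar x(t)\le m_s<x^*$. Then (B.1) gives $v\to-\infty$, so $p\to0$. Now (B.2) gives $\bar x(t)\to m_s$.

*(3) The case $x^*<m_d$.* By (B.3), it suffices to show that $v\to\infty$ almost surely. Put $c=(m_d-x^*)/3$. Choose $\ell>0$ with $Ce^{-\ell}\le c$, and choose $A$ so that the event in (B.4) has probability at least $1/2$. Let $\ell'=\ell+\kappa(A+C)+1$.

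Suppose that $v(0)\ge\ell'$. On that event, (B.3) gives $v(t)\ge\ell+1+\kappa ct$ for as long as $v\ge\ell$. So $v$ never returns to $\ell$, and $v\to\infty$.

From any state, $v$ reaches $[\ell',\infty)$ almost surely. Indeed, $m_s-x^*\ge3c$, so (B.2) shows that $v$ cannot stay below $-\ell$ forever. Whenever $v\ge-\ell$, there is a probability bounded away from zero that all defectors switch within one time unit and that nobody switches back before $v$ reaches $\ell'$. Repeating this trial proves the claim.

Thus $\mathbb P(v\to\infty)\ge1/2$ from every state. By the Markov property and Lévy's zero–one law, this probability is $1$. ∎

**Proof of Theorem 3.** In (a), the inequality $\eta\le\beta\Delta$ and (6) give $m_d\le x^*\le m_s$, so Theorem 2 applies. In (b), (A.1) and the ergodic theorem give $\limsup\bar x(t)\le m_s$, and (6) bounds $m_s$. ∎

## Appendix C. Locally structured populations

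**Proof of Theorem 4.** We construct a lower process for $p\le q$ and an upper process for $p\ge1-q$, where $q\in(0,1/2)$ is small. All constants depend only on the quantities listed in the theorem.

*(1) The lower process.* For small $q$, the function $b_q$ is convex on $\{0,\dots,N\}$ and $\rho_q:=b_q(N)/N-1$ is positive. Let a player $i$ in block $B$ switch to C at rate $\mu f(g_i(S\cap B,q))$ and to D at rate $(1+\mu)f(-g_i(S\cap B,q))$. By the comparison in Appendix A, this process, started from $\emptyset$, lies below the true process while $p\le q$.

Its blocks evolve independently. Its stationary law is proportional to

$$
\Big(\frac{\mu}{1+\mu}\Big)^{|S|}e^{\beta\Psi(S)},\qquad \Psi(S)=\sum_B\Phi_q(S\cap B).
$$

Convexity gives $\Psi(S)\le\rho_q\sum_{i\in S}d_i$. Cutting a group loses at most $b_q(N)\le Nr/r_c$ per unit of weight, so $\Psi(\Omega)\ge\rho_q\sum_id_i-\alpha MNr/r_c$. Comparing each term with the term at $\Omega$ gives

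$$
\mathbb E\,e^{\beta\rho_qM(1-x)}\le e^{\alpha\beta MNr/r_c}\sum_S\Big(1+\frac1\mu\Big)^{M-|S|}=e^{\eta'M}.
$$

The stationary mean of $x$ is therefore at least $1-\eta'/(\beta\rho_q)$. Since $\rho_q\to r/r_c-1$ as $q\to0$, (8) makes this larger than $x^*$ for small $q$.

*(2) The upper process.* For small $q$ and $p\ge1-q$, every gain is at most $-c_q$, where

$$
c_q=1-\frac rN\big[1-q+q(1+\delta_s)^{N-1}\big]>0 .
$$

Let the players switch independently, to C at rate $(1+\mu)f(-c_q)$ and to D at rate $\mu f(c_q)$. Started from $\Omega$, this process lies above the true process while $p\ge1-q$.

In equilibrium, the indicator $X$ that a given player cooperates satisfies $\mathbb Ee^{\beta c_qX}\le2+1/\mu$. Hence $\mathbb EX\le\eta'/(\beta c_q)$. By (8), this is less than $x^*$ for small $q$.

*(3) The drift of $v$.* Each comparison process is a product of chains with at most $2^L$ states, whose switching rates lie between two positive constants. These chains approach equilibrium at a uniform rate. So there are $t_0,c>0$ such that the expected average of $x$ over $[0,t_0]$ is at least $x^*+c$ for the lower process and at most $x^*-c$ for the upper one.

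If $|v(0)|\ge\log((1-q)/q)+\kappa t_0$, the relevant comparison is valid throughout $[0,t_0]$. Consequently,

$$
\mathbb E\big[|v(t_0)|-|v(0)|\big]\le-\kappa ct_0 .
$$

The increment is always bounded by $\kappa t_0$. We finish with the drift argument of Hajek [19]. For small $\lambda>0$, expanding the exponential gives $\rho<1$ and $C$ such that, from every state,

$$
\mathbb Ee^{\lambda|v(t_0)|}\le\rho\,e^{\lambda|v(0)|}+C .
$$

Iteration bounds $\sup_t\mathbb Ee^{\lambda|v(t)|}$ independently of $M$. Markov's inequality and (B.1) give both claims. ∎

## Appendix D. Large well-mixed populations

We write "whp" for "with probability tending to $1$ as $M\to\infty$". Random error terms $o(\cdot)$ are understood in probability.

### D.1. Estimates with a frozen environment

The number of cooperators $K=Mx$ has rates

$$
k\to k+1:\ \ \lambda_k=\frac{(M-k)(a+k)}M f(g_k),\qquad k+1\to k:\ \ \frac{(k+1)(a+M-k-1)}Mf(-g_k),
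$$

for $0\le k<M$. Here $g_k$ is a player's gain when $k$ others cooperate. It is nonincreasing in $p$. Comparing sampling with and without replacement gives $g_k=h(k/M,p)+O(1/M)$ uniformly. All these rates lie between a positive constant and $CM$.

The *$q$-chain* is this chain with $p$ frozen at $q$. Run $K$ and the $q$-chain independently when they differ, and let them jump together as far as their rates allow when they agree. If they start together, then $K$ stays above the $q$-chain while $p\le q$, and below it while $p\ge q$. We refer to this as *comparison*.

Put $W_q(y)=-\beta\int_0^yh(x,q)\,dx$. Multiplying the ratios of the rates shows that the stationary law of the $q$-chain satisfies

$$
\frac{\pi_j}{\pi_k}=\exp\big\{-M[W_q(j/M)-W_q(k/M)]+O(\log M)\big\}, \tag{D.1}
$$

uniformly in $j,k,q$. This holds for every $r>0$. From now on, $r_c<r<N$. By reversibility,

$$
\mathbb P_k(K(t)=j)\le\pi_j/\pi_k\qquad\text{for all }t. \tag{D.2}
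$$

Let $\tau_j$ be the hitting time of $j$.

**Lemma D.1.** *There is $C$ such that, for all $q<p^\dagger$, all $k\ne j$ and all $t\ge1$, the $q$-chain satisfies*

$$
\mathbb E_k\tau_M\le M^Ce^{MH_D(q)},\qquad \mathbb E_k\tau_0\le M^Ce^{MH_C(q)},\qquad \mathbb E_k[\tau_0\wedge\tau_M]\le M^C, \tag{D.3}
$$

$$
\mathbb P_k(\tau_j\le t)\le t\,M^Ce^{-M[W_q(j/M)-W_q(k/M)]}. \tag{D.4}
$$

*Proof.* For a birth–death chain, $\mathbb E_k\tau_{k+1}=\sum_{j\le k}\pi_j/(\pi_k\lambda_k)$. Also $W_q(y)-W_q(y')\le H_D(q)$ for $y'\le y$. With (D.1), this gives the first bound. The second is symmetric.

The expected time spent at $j$ before $\tau_0\wedge\tau_M$ is at most

$$
\pi_j\min\Big\{\sum_{i<j}\frac1{\pi_i\lambda_i},\ \sum_{j\le i<M}\frac1{\pi_i\lambda_i}\Big\}.
$$

The two expressions are the expected times spent at $j$, starting from $j$, before $\tau_0$ and before $\tau_M$. The function $W_q$ increases up to $\xi(q)$ and decreases afterwards. By (D.1), the first expression is polynomially bounded if $j/M\le\xi(q)$, and the second is polynomially bounded otherwise. Summing over $j$ gives the third bound.

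After hitting $j$, the chain spends an expected time of at least $c/M$ there during the next unit of time. Integrating (D.2) over $[0,t+1]$ proves (D.4). ∎

Fix $u=M^{C+1}$. By (D.3), a $q$-chain visits $\{0,M\}$ within time $u$ whp, from any state. For a process started in $\{0,M\}$, let $Z(t)$ be $0$ or $1$ according as the last of these two states visited was $0$ or $M$.

**Lemma D.2.** *Fix $\bar q<p^\dagger$. Uniformly in $t\ge0$ and in initial states with $K(0)\in\{0,M\}$,*

$$
\mathbb E\big[\,|x(t)-Z(t)|\,\mathbf 1\{p(t)\le\bar q\}\big]\to0 .
$$

*This holds for the $q$-chains, and also for the process with feedback if $\gamma>0$.*

*Proof.* For small $\zeta>0$, both $W_q(\zeta)-W_q(0)$ and $W_q(1-\zeta)-W_q(1)$ are bounded below by a positive constant for $q\le\bar q$. The $q$-chain visits $\{0,M\}$ during $[(t-u)_+,t]$ whp. By (D.4), it then stays within $\zeta M$ of that endpoint for a time $u$ whp. Since $\zeta$ is arbitrary, this proves the frozen case.

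With feedback, $p$ changes by $O(\epsilon u)$ on this window. The process can therefore be coupled to the chain frozen at the start of the window, with failure probability $O(M\epsilon u^2)$. This tends to $0$ when $\gamma>0$. Apply the frozen argument with a slightly larger $\bar q$. ∎

**Lemma D.3.** *For the $0$-chain started at $0$, $T_M=e^{M(\gamma_1+o(1))}$, and $\tau_M/T_M$ converges in distribution to an exponential variable of mean $1$.*

*Proof.* The estimate for $T_M$ follows from (D.3) and from (D.4) with $j=\lfloor\xi(0)M\rfloor$.

The mean of $\tau_M$ is at most $T_M$ from every state, so $\mathbb P_0(\tau_M>2nT_M)\le2^{-n}$. Hence $\tau_M/T_M$ is uniformly integrable, and every subsequential limit has mean $1$.

Let $G$ be the tail function of such a limit, and let $s,t,s+t>0$ be continuity points of $G$. The probability that $sT_M<\tau_M\le sT_M+u$ tends to $0$. So, up to an event of probability $o(1)$, a chain with $\tau_M>sT_M$ visits $0$ within a further time $u$, before hitting $M$. The strong Markov property gives $G(s+t)=G(s)G(t)$. A law of mean $1$ with this property is exponential. ∎

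### D.2. Proof of Theorem 5(ii)

Put $V(s)=v(s/\epsilon)$, and work on a bounded interval of $s$. Choose $\bar q$ with $\max\{p_+,p(0)\}<\bar q<p^\dagger$. By Lemma D.2, until $p$ exceeds $\bar q$,

$$
V(s)=V(0)+\int_0^s\big[(1+\theta)Z(s'/\epsilon)-1\big]\,ds'+o(1) \tag{D.5}
$$

uniformly in $s$. It remains to locate the switches of $Z$.

Consider a phase that begins at $K=0$.

- If $p_-<q<p^\dagger$, then $H_D(q)>\gamma$. By comparison and (D.4), whp $K$ does not reach $M$ within time $O(1/\epsilon)$ before $p$ falls below $q$.
- If $0<q'<q<p_-$, then $H_D(q)<\gamma$. Once $p\le q'$, it remains below $q$ for a time of order $1/\epsilon$. By comparison and (D.3), whp $K$ reaches $M$ within time $o(1/\epsilon)$.

By (D.5), $V$ falls with slope $-1$ during the phase, up to $o(1)$. The phase therefore ends at $p=p_-+o(1)$, or after a time $o(1/\epsilon)$ if it began below $p_-$.

The same two arguments, with $H_C$ in place of $H_D$, show that a phase beginning at $K=M$ ends at $p=p_++o(1)$. In particular, whp $p$ does not reach $\bar q$. The limiting path has finitely many phases on a bounded interval. The strong Markov property and induction over these phases give the convergence of $V$ and $Z$. Lemma D.2 gives the convergence of $x$. ∎

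### D.3. Proof of Theorem 5(iii)

Let $q<p^*$. Then $H_D(q)<\gamma_2<\gamma$, so by (D.3) the $q$-chain hits $M$ in time $o(1/\epsilon)$ from any state. Moreover, $W_q$ has its unique global minimum at $1$. By (D.1) and (D.2), the mean of $x$ is $1-o(1)$, uniformly over all times elapsed since that hit. The time average of the $q$-chain over an interval of length $c/\epsilon$ therefore tends to $1$.

Symmetrically, for $p^*<q<p^\dagger$ we have $H_C(q)<\gamma$, and this time average tends to $0$.

The paths $V(s)=v(s/\epsilon)$ are uniformly Lipschitz, so their laws are tight. Apply comparison on short intervals with rational endpoints. It shows that every subsequential limit has slope $\theta$ wherever it lies below $v^*$, and slope $-1$ wherever it lies above $v^*$. Only one continuous path from $V(0)$ has this property, namely the stated one.

On an interval where the limit is constant, (3) shows that the average of $x$ tends to $x^*$. By Lemma D.2, $x$ is close to $0$ or $1$ for all but a vanishing fraction of that time. This gives the two occupation fractions. ∎

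### D.4. Proof of Theorem 5(i)

Write $T=T_M$ and $U=v/\epsilon$, so that $\dot U=(1+\theta)x-1\in[-1,\theta]$. Since $\gamma<\gamma_1$, we have $u+M^2/\epsilon=o(T)$. We analyze one cycle, starting from any sequence of states with $K=0$ and $U=o(T)$. The initial state is of this form.

**Step 1: waiting and repayment.** Couple $K$ below the $0$-chain $Y$ started at $0$, and let $\tau$ be the time at which $Y$ hits $M$. By Lemma D.3, $\tau/T$ is asymptotically exponential.

Since $H_C(0)>\gamma_1$, (D.4) shows that whp $Y$ does not return to $0$ within time $O(T)$ after $\tau$. By Lemma D.2,

$$
Y(Ts)/M-\mathbf 1\{s>\tau/T\}\to0\quad\text{in }L^1\text{ on bounded intervals.} \tag{D.6}
$$

As $0\le K\le Y$, it follows that $U(Ts)/T=-s+o(1)$ for $s\le\tau/T$.

Fix a small $\zeta>0$ and work on the event $\tau>2\zeta T$. Whp $Y$ visits $0$ during $[\zeta T,\zeta T+u]$. At that time $K=Y$, and $v$ is far below $-M^2-\epsilon\theta u$. While $K=Y$ and $v\le-M^2$, the two processes separate at rate $O(Me^{-M^2})$. On the time scale $T$, they therefore agree whp until $v$ exceeds $-M^2$. Up to that time, (D.6) holds for $K$, and

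$$
U(Ts)/T=-s+(1+\theta)(s-\tau/T)_++o(1). \tag{D.7}
$$

Let $\rho_0$ be the first time after $\tau$ at which $v=-M^2-\epsilon\theta u$. Then $v\le-M^2$ for a further time $u$. During that time, whp $K=Y$ visits $M$. Let $\rho$ be the first such visit. Letting $\zeta\downarrow0$, we conclude that whp

$$
\rho=\Big(1+\frac1\theta\Big)\tau+o(T),\qquad K(\rho)=M,\qquad -M^2-\epsilon(1+\theta)u\le v(\rho)\le-M^2. \tag{D.8}
$$

**Step 2: collapse.** We show that, from a state as in (D.8), $K$ hits $0$ in time $o(T)$ whp. Restart the clock. Put $t_M=C'(u+M^2/\epsilon)$ with $C'$ a large constant, so that $t_M=e^{M(\gamma+o(1))}=o(T)$.

*Suppose first that $\gamma>0$.* Choose $q<\bar q<p^\dagger$ with $H_C(q)<\gamma$. By time $t_M$, whp either $K$ has hit $0$ or $p$ has reached $\bar q$. Otherwise $Z\equiv1$, and Lemma D.2 shows that $v$ has increased by $(\theta-o(1))\epsilon t_M$, which would take $p$ above $\bar q$.

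After reaching $\bar q$, $p$ stays above $q$ for a time of order $1/\epsilon$. By comparison and (D.3), whp $K$ hits $0$ during that time.

*Now suppose that $\gamma=0$.* Choose $q\in(0,p^\dagger)$ with $\xi(q)>x^*$ and $H_C(q)<\gamma_1$. Since $t_M=e^{o(M)}$, comparison and (D.4) show that $x=1-o(1)$ up to time $t_M$, for as long as $p\le q$. So whp $p$ reaches $q$ at a time $\sigma_0\le t_M$ with $x(\sigma_0)=1-o(1)$.

The number $J=M-K$ of defectors increases at rate at most $C(a+J)$. Hence $e^{-Ct}(a+J)$ is a supermartingale. For any fixed $t_1$, the maximal inequality gives $x=1-o(1)$ throughout $[\sigma_0,\sigma_0+t_1]$.

Let $\sigma$ be the first time after $\sigma_0$ at which $x\le x^*$. The variable $U$ increases on $[\sigma_0,\sigma]$, whp by at least $\theta t_1/2$. Since $\dot U\ge-1$, whp

$$
p\ge q\qquad\text{on }[\sigma_0,\ \sigma+\theta t_1/2].
$$

By comparison and (D.3), $\sigma-\sigma_0=o(T)$.

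At time $\sigma$, compare $K$ with a new $q$-chain started at $\lfloor x^*M\rfloor$. We use Kurtz's law of large numbers [20] in the following form. Suppose the birth and death rates are $MB(k/M)+O(1)$ and $MD(k/M)+O(1)$, with $B$ and $D$ Lipschitz, and the initial fractions converge. Then the chain divided by $M$ converges in probability, uniformly on bounded time intervals, to the solution of $\dot y=B(y)-D(y)$. For the $q$-chain this equation is

$$
\dot y=y(1-y)\,f(-h(y,q))\,\big(e^{\beta h(y,q)}-1\big).
$$

Its right-hand side is negative on $(0,\xi(q))$, so the solution from $x^*$ tends to $0$. If $t_1$ is chosen large enough, then whp $x(\sigma+\theta t_1/2)\le\xi(0)/2$.

From there $K$ lies below a $0$-chain. By (D.4), whp this chain does not reach $\lfloor\xi(0)M\rfloor$ within time $u$. By (D.3), whp it therefore hits $0$ within that time. This completes Step 2.

**Step 3: iteration.** At the end of Step 2 we again have $K=0$ and $U=o(T)$. On the time scale $T$, and up to $o(1)$ in $L^1$, the cycle consists of full defection for a time $\tau/T$ followed by full cooperation for a time $\tau/(\theta T)$.

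The limiting law of $\tau/T$ is the same for every admissible sequence of starting states. By the strong Markov property, successive cycles yield independent exponential variables $E_1,E_2,\dots$ in the limit. Their sum diverges, which gives convergence on every bounded interval.

Finally, by (D.7), the limit of $U(Ts)/T$ is negative except at the ends of cycles. Since $\epsilon T\to\infty$, it follows that $p(Ts)\to0$ in $L^1$ on bounded intervals. ∎
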